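\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\newcommand{\bE}{\mathbb{E}}

\begin{document}
\title{Simultaneous Contests with Equal Sharing of Prizes: Two Activities Are Easy, Three Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Simultaneous Contests with Few Activities}
\institute{}
\maketitle

\begin{abstract}
Elkind, Ghosh and Goldberg showed that equilibria of simultaneous contests with equally shared prizes are hard to compute. This is so even in their linear single-activity model, where each player works on one activity of her choice and each contest has a fixed total prize. In their reductions, the number of activities grows with the number of players. We determine the complexity of this model for every fixed number of activities, both with linear costs and with linear budgets. With at most two activities, an exact pure Nash equilibrium can be found in polynomial time. With three or more, finding an $\epsilon$-approximate mixed Nash equilibrium, for $\epsilon$ given in binary, is (PPAD$\cap$PLS)-complete, and finding a pure Nash equilibrium is PLS-complete. Both hardness results hold even if each player has the same budget, or the same unit cost, for all activities.

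\keywords{contest theory \and congestion games \and computational complexity.}
\end{abstract}

\section{Introduction}
One piece of work often counts in many competitions. A news website that invests in speed competes for every group of readers who care about speed, and it shares each group with the other websites that satisfy that group. Some readers would accept slower updates in return for deeper reporting, so the website also competes with rivals who invested in something else.

Elkind, Ghosh and Goldberg~\cite{EGG} model such situations with players, activities and contests. Players produce output in activities, either at a cost or subject to a budget. Each contest sets a criterion on the outputs and divides its prize equally among the players who meet it. In the \emph{linear single-activity model}, each player works on one activity of her choice, the criteria, costs and budgets are linear, and each contest has a fixed total prize. Best responses are easy to compute here. Nevertheless, the main theorem of~\cite{EGG} says that finding a mixed Nash equilibrium (MNE) is (PPAD$\cap$PLS)-complete. The same paper shows that finding a pure Nash equilibrium (PNE) is PLS-complete.

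Both reductions use more activities than players, and in the one for MNE every player has activities that nobody else can use. In the website example, by contrast, there are many competitors and many audiences, but only a few ways to compete. This raises the question of whether equilibria remain hard to find when the number of activities is a constant. That case is among those left open in~\cite{EGG}.

\subsection{Our Results}
We answer this question for every number $k$ of activities. All our results concern the linear single-activity model, and each holds for both the cost and the budget version. The numbers of players and contests are unrestricted. All numerical data, including the accuracy $\epsilon$ of a mixed equilibrium, are written in binary.

\begin{center}
\begin{tabular}{l|c|c|l}
activities & $\epsilon$-MNE & PNE & \\ \hline
$k\le 2$ & polynomial time & \ polynomial time\ \ & \ Theorem~\ref{thm:two}\\
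any fixed $k\ge 3$\ \ & \ (PPAD$\cap$PLS)-complete\ \ & PLS-complete & \ Theorems~\ref{thm:mixed} and~\ref{thm:pure}\\
$k$ unbounded & (PPAD$\cap$PLS)-complete & PLS-complete & \ \cite{EGG}
\end{tabular}
\end{center}

Our main result, Theorem~\ref{thm:mixed}, reduces the number of activities in the main theorem of~\cite{EGG} to three. Moreover, each player in our hard instances is equally able in all activities, so she is described by a single number. Theorem~\ref{thm:two} shows that three is optimal, unless every problem in PPAD$\cap$PLS can be solved in polynomial time.

With three activities, the contests that carry information across our construction involve many players at once. We control the resulting incentives only up to an inverse-polynomial relative error. We therefore start from a problem that tolerates such errors, and we prove its hardness by combining a local search instance with a min-max instance.

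Section~\ref{sec:model} gives the model, Section~\ref{sec:two} treats two activities, and Section~\ref{sec:three} treats three. The main text explains the ideas, and the appendix contains the full proofs.

\subsection{Related Work}
The closest work is~\cite{EGG}, which builds on a model of May et al.~\cite{May}. Besides the hardness results above, it computes a PNE in polynomial time when the number of players is constant and, in the budget version, when the number of contests is constant.

The class CLS was defined by Daskalakis and Papadimitriou~\cite{DP}, and Fearnley et al.~\cite{FGHS1} proved that it equals PPAD$\cap$PLS. Babichenko and Rubinstein~\cite{BR} proved completeness for mixed equilibria of congestion games and of identical-interest $5$-polytensor games; the reduction in~\cite{EGG} starts from the latter. Completeness has since been shown for KKT points of quadratic programs~\cite{FGHS2}. Recently, Anagnostides, Panageas and Yan~\cite{APY} extended it to linear network congestion games and two-action network coordination games. Their theorem limits the number of actions of each player. It does not limit the total number of activities in the reduction of~\cite{EGG}, which creates one activity for each action of each player. We know of no earlier hardness result for equilibria of these contests with a bounded number of activities.

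Our reduction uses two known hardness results. One is the PLS-completeness of local max-cut~\cite{SY}. The other is the PPAD-hardness of quadratic min-max optimization, proved by Bernasconi et al.~\cite{BCCH} and independently by Anagnostides et al.~\cite{APSY}, following Bernasconi and Castiglioni~\cite{BC}.

We also borrow several techniques. Embedding two instances so that every solution solves one of them is the approach of~\cite{DP,FGHS1,BC,APY}. Evaluating a circuit with geometrically decreasing weights goes back to Krentel~\cite{Krentel}. Keeping the bits of an objective value at separated scales is an idea of Skopalik and V\"ocking~\cite{SV}, who used it for approximate pure equilibria. Our degree reduction, by powers of linear forms and step functions, adapts the ones in~\cite{BCCH,APSY}. Finally, our algorithm is a reduction to the convex-cost dual network flow problem studied by Ahuja, Hochbaum and Orlin~\cite{AHO}.

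\section{Model and Equilibrium Notions}\label{sec:model}
We recall the linear single-activity model of~\cite{EGG}, writing $[n]=\{1,\dots,n\}$. There are $n$ players, $k$ activities and $m$ contests. An action consists of an activity $\ell\in[k]$ and an output $b\ge0$. Contest $j$ has a prize $V_j\ge0$ and weights $w_{j,\ell}\ge0$. A player \emph{wins} contest $j$ if her action satisfies $w_{j,\ell}\,b\ge1$. If $n_j$ players win, each of them receives $V_j/n_j$.
\begin{itemize}
\item \textbf{Cost.} Player $i$ pays $c_{i,\ell}\,b$, where $c_{i,\ell}>0$. Her utility is her total prize minus this payment.
\item \textbf{Budget.} Player $i$ must satisfy $\beta_{i,\ell}\,b\le1$, where $\beta_{i,\ell}>0$. Her utility is her total prize.
\end{itemize}
Let $H(t)=1+\frac12+\dots+\frac1t$, with $H(0)=0$. The function $\phi=\sum_jV_jH(n_j)$, minus the total payment in the cost version, is an exact potential~\cite{EGG}. Hence every maximizer of $\phi$ is a PNE.

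\begin{definition}[Approximate Equilibria]
A profile of independent mixed strategies is an \emph{$\epsilon$-MNE} if no player can gain more than $\epsilon$ in expectation by deviating. It is \emph{$\gamma$-well-supported} if every action played with positive probability earns within $\gamma$ of a best response.
\end{definition}

Exact mixed equilibria may involve irrational numbers. As usual, the computational problem is therefore to find an $\epsilon$-MNE for a rational $\epsilon>0$ given in binary.

Rounding an output down to the nearest of $0$ and the thresholds $1/w_{j,\ell}$ changes no set of winners and raises no cost. We therefore allow only these outputs, which makes the game finite. Finding a PNE is in PLS, and finding an $\epsilon$-MNE is in PPAD$\cap$PLS~\cite{EGG}.

\section{Games with Two Activities: A Polynomial-Time Algorithm}\label{sec:two}

\begin{theorem}\label{thm:two}
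Consider the linear single-activity model with $k\le2$ activities, with either costs or budgets. A maximizer of the potential $\phi$, and hence a PNE, can be computed in polynomial time.
\end{theorem}

The idea is to optimize over counts of players. Rank the players by ability in each activity. Let $a_s$ count the players who choose activity~1 among the $s$ best at it, and define $a'_t$ likewise for activity~2. By Hall's theorem, prescribed counts can be reached or exceeded exactly when every sum $a_s+a'_t$ respects an explicit upper bound. The prize part of the potential is a sum of concave functions, each applied to a count for activity~1 plus a count for activity~2. After a change of sign, all constraints and all terms involve only differences of two variables, and such integer programs are tractable. Linear costs can be written in the same form.

\section{Games with Three Activities: PPAD$\cap$PLS-Completeness}\label{sec:three}

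\begin{theorem}\label{thm:mixed}
Fix $k\ge3$, and consider the linear single-activity model with $k$ activities, with either costs or budgets. Finding an $\epsilon$-MNE, for $\epsilon$ given in binary, is $(\mathrm{PPAD}\cap\mathrm{PLS})$-complete. This holds even if $c_{i,\ell}$ (respectively, $\beta_{i,\ell}$) does not depend on $\ell$.
\end{theorem}

We use the following two results.
\begin{itemize}
\item \textsc{Local-Max-Cut} is PLS-complete~\cite{SY}. The input is a graph with non-negative integer edge weights. The task is to find a cut whose weight cannot be increased by moving one vertex.
\item \textsc{Min-Max} is PPAD-hard (\cite[Theorem~4.1]{BCCH}; see also \cite[Corollary~1.3]{APSY}). The input is a polynomial $f(\xi,z)$ of degree at most two in $2R$ variables, with coefficients in $[-1,1]$, and an inverse-polynomial accuracy $\rho>0$. The task is to find $\xi,z\in[0,1]^R$ such that, for all $r\in[R]$ and $t\in[0,1]$,
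\[
(t-\xi_r)\,\partial_{\xi_r}f(\xi,z)\ge-\rho,\qquad (t-z_r)\,\partial_{z_r}f(\xi,z)\le\rho .
\]
\end{itemize}

The reduction passes through three intermediate problems. We say that a number $v\in[0,1]$ \emph{follows $g$ within $\tau$} if $g>\tau$ implies $v=1$ and $g<-\tau$ implies $v=0$. For example, $(\xi,z)$ solves \textsc{Min-Max} if each $\xi_r$ follows $-\partial_{\xi_r}f$, and each $z_r$ follows $\partial_{z_r}f$, within $\rho$.

\begin{definition}[\textsc{Scaled-KKT}]
The input is a rational polynomial $\Phi$ of degree at most four and a positive integer $1/\eta$ in unary. For a variable $v$, let $W(v)$ be the sum of the absolute values of the coefficients of the monomials containing $v$. A \emph{solution} is a point of the unit cube at which every variable $v$ follows $\partial_v\Phi$ within $\eta W(v)$.

Some variables may be \emph{marked}. A marked variable $p$ must occur only in one summand $\omega\, p\,(a-\theta)$, where $a$ is an unmarked variable and $\omega>0$ and $\theta$ are constants. A solution is \emph{pure} if all marked variables lie in $\{0,1\}$.
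\end{definition}

\begin{lemma}\label{lem:kkt}
The following constructions, and the recovery of solutions, take polynomial time.
\begin{enumerate}
\item[(i)] From instances of \textsc{Local-Max-Cut} and \textsc{Min-Max}, one can construct a \textsc{Scaled-KKT} instance in which every solution yields a solution to at least one of the two.
\item[(ii)] From an instance of \textsc{Local-Max-Cut}, one can construct a \textsc{Scaled-KKT} instance in which every pure solution yields a locally optimal cut.
\end{enumerate}
\end{lemma}

The polynomial stores a cut in a \emph{register}, and a circuit with very small weights computes a better cut. The better cut is then copied through registers of increasing weight. A fractional solution may leave a register stuck halfway through a copy. We therefore run $R$ registers in parallel at every step, and the step succeeds if any of them succeeds. A stuck register rests in a flat trough between two local maxima of $\Phi$, so it behaves like a \emph{minimizing} variable. If all $R$ registers are stuck, their positions give the minimizer's part of a \textsc{Min-Max} solution.

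The next step makes all conditions linear.

\begin{definition}[Switch System]\label{def:switch}
A \emph{switch system} has \emph{variables} $y_v\in[0,1]$ and \emph{switches} $x_j\in[0,1]$, with affine functions
\[
E_j=\sum_v\alpha_{jv}y_v-\theta_j,\qquad G_v=\mu_v-\kappa_vy_v+\sum_j\omega_j\alpha_{jv}x_j .
\]
All coefficients are rational, $\omega_j>0$, $\kappa_v\ge0$, and the $\alpha_{jv}$ are integers with $\sum_v|\alpha_{jv}|\le4$. The input also contains positive scales $U_v\ge|\mu_v|+\kappa_v+\sum_j\omega_j|\alpha_{jv}|$ and a positive integer $1/\zeta$ in unary.

In a \emph{solution}, each $x_j$ follows $E_j$ within $\zeta$, and each $y_v$ follows $G_v$ within $\zeta U_v$. A solution is \emph{pure} if all switches lie in $\{0,1\}$.
\end{definition}

\begin{lemma}\label{lem:switch}
\textsc{Scaled-KKT} reduces in polynomial time to solving a switch system. The reduction maps pure solutions to pure solutions.
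\end{lemma}

We now turn to contests, at first with fixed outputs.

\begin{definition}[Ladder Game]
In a \emph{ladder game}, each player $i\in[n]$ chooses an activity $\ell\in\{1,2,3\}$. A contest is a triple $(t_1,t_2,t_3)\in\{0,\dots,n\}^3$ together with a prize. Player $i$ wins it if $i\le t_\ell$, and the winners share the prize equally.
\end{definition}

\begin{lemma}\label{lem:ladder}
From a switch system, one can construct in polynomial time a ladder game and a rational $\gamma>0$ such that every $\gamma$-well-supported profile yields a solution, and every PNE yields a pure solution.
\end{lemma}

Most players in this game choose between activities 1 and 2. The expected number of them who choose activity~1 up to a given point of the ladder serves as a continuous \emph{height}. A contest $(t,t',t)$ acts approximately as a spring between the heights at $t'$ and $t$, and stiff springs copy a value from one part of the ladder to another. Each switch is a single player who chooses between activities 1 and 3. The third activity lets her interact, with either sign, with each player in the stretch of the ladder just before her.

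\begin{lemma}\label{lem:linear}
Fix $k\ge3$ and either the cost or the budget version. From a ladder game and $\gamma>0$, one can construct in polynomial time a rational $\epsilon>0$ and a linear single-activity game with $k$ activities, whose costs or budgets do not depend on the activity, with the following properties. Every $\epsilon$-MNE yields, in polynomial time, a $\gamma$-well-supported profile of the ladder game. Every PNE yields a PNE of the ladder game.
\end{lemma}

\begin{proof}[Theorem~\ref{thm:mixed}]
Membership was recalled in Section~\ref{sec:model}. An instance of a problem in PPAD$\cap$PLS reduces both to an instance of \textsc{Local-Max-Cut} and to an instance of \textsc{Min-Max}. A solution to either of these solves the original instance. Now apply Lemma~\ref{lem:kkt}(i), followed by Lemmas~\ref{lem:switch}, \ref{lem:ladder} and~\ref{lem:linear}.
\qed\end{proof}

Since every step preserves purity, the same construction settles the complexity of pure equilibria.

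\begin{theorem}\label{thm:pure}
Fix $k\ge3$, and consider the linear single-activity model with $k$ activities, with either costs or budgets. Finding a PNE is $\mathrm{PLS}$-complete, even if $c_{i,\ell}$ (respectively, $\beta_{i,\ell}$) does not depend on $\ell$.
\end{theorem}
\begin{proof}
Membership was recalled in Section~\ref{sec:model}. For hardness, apply Lemma~\ref{lem:kkt}(ii), followed by Lemmas~\ref{lem:switch}, \ref{lem:ladder} and~\ref{lem:linear}.
\qed\end{proof}

The PLS-hardness result in~\cite{EGG} has identical players and many activities. Theorem~\ref{thm:pure} has few activities and players of different abilities, so the two restrictions are incomparable.

\section{Conclusion and Future Work}
In the linear single-activity model, pure and mixed equilibria become hard to find at the same point, namely when a third activity is available. Our hard instances use prizes of exponentially different sizes, and all their players have different abilities. It would be interesting to know the complexity of mixed equilibria when there are only a few types of players. We have also not treated the multi-activity model of~\cite{EGG}, in which a player may divide her output among several activities. Our algorithm does not cover that model, even for two activities.

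\appendix
\section{Omitted Proofs}
Notation introduced inside a proof is local to that proof.

\subsection{From Section~\ref{sec:two}}

\begin{proof}[Theorem~\ref{thm:two}]
We may assume $k=2$, adding an activity that no contest values if necessary.

\medskip\noindent\textbf{Difference programs.}
Consider integer variables $z_0=0$ and $z_1,\dots,z_q\in[-n,n]$, with constraints of the form $z_u-z_v\le e$ for integers $e$. We wish to maximize a sum of concave functions of differences $z_u-z_v$, each given by a table. This takes polynomial time~\cite{AHO}; we include a short argument.

Interpolate the tables linearly, and solve the resulting linear program. Replace each $z_u$ by $\lfloor z_u+\theta\rfloor$, using one uniformly random $\theta\in[0,1)$. Every difference is then rounded to an adjacent integer and keeps its mean. So the constraints still hold, and the expected objective equals the fractional optimum. There are at most $q+1$ distinct roundings, and we take the best.

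\medskip\noindent\textbf{Admissible counts.}
Order the players by non-decreasing $\beta_{i,1}$ (or $c_{i,1}$), and let $P_s$ be the set of the first $s$ players. Define $P'_t$ in the same way for activity~2. Call integer sequences $0=a_0\le\dots\le a_n$ and $0=a'_0\le\dots\le a'_n$ \emph{admissible} if
\[
a_s+a'_t\le|P_s\cup P'_t|\qquad\text{for all }0\le s,t\le n .
\]
Every partition $(S,S')$ of the players gives admissible sequences $|S\cap P_s|$ and $|S'\cap P'_t|$. Conversely, from admissible sequences we can compute a partition with
\begin{equation}\label{eq:hall}
|S\cap P_s|\ge a_s,\qquad|S'\cap P'_t|\ge a'_t\qquad\text{for all }s,t .
\end{equation}
To do so, create $a_s-a_{s-1}$ slots of the first kind that are open to $P_s$, and $a'_t-a'_{t-1}$ slots of the second kind that are open to $P'_t$. Consider a set of slots whose largest indices of the two kinds are $s$ and $t$, taken to be $0$ if a kind is absent. It has size at most $a_s+a'_t$, and its neighborhood is $P_s\cup P'_t$. By Hall's theorem, some matching fills all slots. Let $S$ be the set of players in slots of the first kind, and let $S'$ be the rest.

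\medskip\noindent\textbf{Budget.}
The players who can afford to win contest $j$ through activity~1 form a set $P_{s(j)}$. Those who can do so through activity~2 form a set $P'_{t(j)}$. We maximize
\[
\sum_jV_j\,H\bigl(a_{s(j)}+a'_{t(j)}\bigr)
\]
over admissible sequences. After negating the primed variables, this is a difference program.

Every profile gives a feasible point whose value is at least its potential, because $H$ is increasing. Conversely, given a feasible point, take a partition satisfying~\eqref{eq:hall}. Let the players in $S$ spend their budgets on activity~1, and those in $S'$ on activity~2. The potential of this profile is at least the value of the point. So an optimal point yields a maximizer of $\phi$.

\medskip\noindent\textbf{Cost.}
Let $\tau_1<\dots<\tau_d$ be the thresholds of activity~1, and let $\gamma_1\le\dots\le\gamma_n$ be the players' unit costs for it. Put $\tau_0=\gamma_0=0$. Introduce integer variables
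\[
a_n\ge A_1\ge\dots\ge A_d\ge A_{d+1}=0,
\]
where $A_h$ stands for the number of players with output at least $\tau_h$ in activity~1. Let $h(j)$ be the index of the threshold of contest $j$, or $d+1$ if $w_{j,1}=0$. Define
\[
C=\sum_{s=1}^n\sum_{h=1}^d(\gamma_s-\gamma_{s-1})(\tau_h-\tau_{h-1})\max\{0,A_h-a_{s-1}\}.
\]
Define $A'_h$, $h'(j)$ and $C'$ likewise for activity~2. We maximize
\[
\sum_jV_j\,H\bigl(A_{h(j)}+A'_{h'(j)}\bigr)-C-C'
\]
subject to these constraints and admissibility. Negating the primed variables again gives a difference program.

In any profile, the total payment for activity~1 is
\[
\sum_{s,h}(\gamma_s-\gamma_{s-1})(\tau_h-\tau_{h-1})\,\nu_{s,h},
\]
where $\nu_{s,h}$ counts the players outside $P_{s-1}$ with output at least $\tau_h$ in activity~1. For the counts of that profile, $\nu_{s,h}\ge\max\{0,A_h-a_{s-1}\}$. The same holds for activity~2. So every profile gives a feasible point whose value is at least its potential.

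Conversely, given a feasible point, take a partition satisfying~\eqref{eq:hall}. Assign outputs in activity~1 so that, for every $h$, exactly the first $A_h$ members of $S$ produce at least $\tau_h$. This is possible because $|S|\ge a_n\ge A_1$. Then
\[
\nu_{s,h}=\max\{0,A_h-|S\cap P_{s-1}|\}\le\max\{0,A_h-a_{s-1}\}.
\]
Do the same for $S'$ and activity~2. The potential of the resulting profile is at least the value of the point, so an optimal point again yields a maximizer of $\phi$.
\qed\end{proof}

\subsection{From Section~\ref{sec:three}}

\begin{proof}[Lemma~\ref{lem:kkt}]
We prove (i), and then specialize the construction to obtain (ii).

\medskip\noindent\textbf{Words.}
Write the weight $\val(X)$ of a cut $X$ with $L$ bits, the most significant first. Fix a Boolean circuit of fan-in two that computes $\val$. A \emph{word} is a string in $\{0,1\}^d$ with one coordinate for each input and each gate of this circuit. It is \emph{valid} if it records the evaluation of the circuit on some cut.

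Given bits $b_1,\dots,b_{i-1}$, a word is \emph{$i$-good} if it is valid and the weight of its cut begins with $b_1,\dots,b_{i-1},1$. This condition is a conjunction of polynomially many clauses in the word and $b_1,\dots,b_{i-1}$. Each clause has at most three literals, on distinct variables. Read a literal $\lambda$ as $v$ or $1-v$, and define
\begin{align*}
\viol_i(y)&=\sum_{t=1}^dy_t(1-y_t)+\sum_{\text{clauses}}\ \prod_{\lambda\text{ in the clause}}(1-\lambda),\\
\dist(y,u)&=\sum_{t=1}^d\bigl(y_t(1-u_t)+u_t(1-y_t)\bigr).
\end{align*}
Both are non-negative on the unit cube. If $u$ is Boolean, then $\dist(y,u)=\|y-u\|_1$.

We also need a polynomial-size circuit $\mathcal N$ made of NOR gates, each of whose outputs is a gate. Its input consists of bits $b_i$ and words $u^{(i)}$ for $i\in[L]$. It reads the cut $X$ from $u^{(i)}$ for the largest $i$ with $b_i=1$, and takes $X$ to be the empty cut if there is no such $i$. It outputs the valid word of a strictly better neighbor $X'$ of $X$, or the valid word of $X$ if none exists. Number its gates $1,\dots,S$ in topological order.

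\medskip\noindent\textbf{Construction.}
Let $\Lambda$ be a large integer, fixed below. For each $i\in[L]$ we build a \emph{tower}, which has one \emph{bank} at every integer height $h$ with $-S-2\le h\le h_i:=4(L-i)$.

A bank reads an input vector $u$ of length $d$. Its own variables are a vector $z$ of length $R$, an output bit $b$, an output vector $u'$ of length $d$, and $R$ \emph{registers}. Register $r$ consists of a vector $y_r$ of length $d$ and scalars $a_r,p_r,q_r,e_r,o_r,s_r$. The variables $p_r$ and $q_r$ are marked. Write $\xi_r=4a_r-1$. The bank at height $h$ of tower $i$ contributes to $\Phi$ the following polynomial, multiplied by $\Lambda^h$:
\begin{align*}
&f(\xi,z)-\sum_r\dist(y_r,u)\\
&+\Lambda\sum_r\Bigl[p_r\bigl(a_r-\tfrac14\bigr)+q_r\bigl(a_r-\tfrac12\bigr)-a_r+2(1+a_r)\,e_r\bigl(1-2\dist(y_r,u)\bigr)\Bigr]\\
&+\Lambda^3\,b\Bigl(\sum_rs_r-\tfrac12\Bigr)+\Lambda^3\sum_tu'_t\Bigl(\sum_rs_ry_{r,t}-\tfrac12\Bigr)\\
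&+\Lambda^4\sum_rs_r\Bigl(o_r-\sum_{r'<r}o_{r'}-\tfrac12\Bigr)+\Lambda^5\sum_ro_r\bigl(a_r-\tfrac34\bigr)-\Lambda^6\sum_ra_r\viol_i(y_r).
\end{align*}

The input of the lowest bank of each tower is the output of $\mathcal N$. The input of every other bank is the output vector of the bank just below it. The outputs of the top bank of tower $i$ are called $b_i$ and $u^{(i)}$. They are the inputs of $\mathcal N$, and $b_i$ is the variable that appears in $\viol_{i'}$ for $i'>i$.

Finally, gate number $g$ of $\mathcal N$ has a variable $v$. If its inputs are $v'$ and $v''$, it contributes $\Lambda^{-g}\,v\,(\frac12-v'-v'')$. This defines $\Phi$, which has degree at most four.

\medskip\noindent\textbf{Parameters.}
Multiply out $\Phi$ without collecting like terms. Each term is a power $\Lambda^\nu$ times a monomial whose coefficient does not depend on $\Lambda$. Call $\nu$ the \emph{level} of the term. Let $C$ be a polynomially bounded integer that is at least four times the sum of the absolute values of these coefficients. We also take $C$ to be at least $10$, $R+1$, $1/\rho$, and the number of clauses in any $\viol_i$. Set
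\[
\Lambda=10C^2,\qquad\tau=1/\Lambda,\qquad\eta=1/(C\Lambda^7).
\]
The instance has polynomial size. On the unit cube, terms of level at most $\nu$ contribute at most $C\Lambda^\nu$ in absolute value to any partial derivative. A variable $v$ that occurs only in such terms has tolerance $\eta W(v)\le\Lambda^{\nu-7}$.

Fix a solution. When discussing a bank at height $h$, we divide all derivatives by $\Lambda^h$. The bank's own variables occur only at levels at most $h+6$. So each of them follows its rescaled derivative within $\tau$.

\medskip\noindent\textbf{Gates.}
Call the variables $o_r,s_r,b,u'_t$ and the variables of $\mathcal N$ \emph{gates}. Each gate $v$ has a defining summand $\Lambda^\nu v\,\sigma$, where $\sigma$ does not contain $v$. All other terms containing $v$ have level at most $\nu-1$. This is immediate within a bank and within $\mathcal N$, and the remaining cases are as follows.
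\begin{itemize}
\item The outputs of a bank are defined at level $h+3$. The next bank reads them at levels at most $h+2$.
\item The outputs of a top bank are defined at level $h_i+3\ge3$. The circuit $\mathcal N$ reads them at negative levels. A tower $i'>i$ reads $b_i$ at levels at most $h_{i'}+6\le h_i+2$.
\item The outputs of $\mathcal N$ are defined at levels at least $-S$. The lowest banks read them at levels at most $-S-1$.
\end{itemize}
Since $C/\Lambda+\Lambda^{-7}<1/5$, we obtain the \emph{gate rule}: $v=1$ if $\sigma\ge1/5$, and $v=0$ if $\sigma\le-1/5$.

\medskip\noindent\textbf{Step 1: the content of a register.}
Consider a bank of tower $i$, and assume that $b_1,\dots,b_{i-1}$ are Boolean. We make no assumption on $u$ yet. Fix a register $r$ and omit its index. The derivative with respect to $a$ is
\begin{equation}\label{eq:F}
F=4\,\partial_{\xi_r}f+\Lambda\bigl(p+q-1+2e(1-2\dist(y,u))\bigr)+\Lambda^5o-\Lambda^6\viol_i(y),
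\end{equation}
and $|4\,\partial_{\xi_r}f|\le C$. The variables $p$, $q$ and $e$ follow $a-\frac14$, $a-\frac12$ and $1-2\dist(y,u)$, respectively, within $\tau$. In particular, $e(1-2\dist(y,u))\ge-\tau$.

Suppose that $a>0$. Then $F\ge-\tau$, so $\Lambda^6\viol_i(y)\le\Lambda^5+3\Lambda+C+\tau$. Hence $\viol_i(y)\le2\tau$. Let $\bar y$ be a nearest Boolean vector to $y$, and put $\delta_t=|y_t-\bar y_t|$. As $\delta_t\le2y_t(1-y_t)$, we have $\sum_t\delta_t\le4\tau$. A clause that is false at $\bar y$ would contribute at least $1/8$ to $\viol_i(y)$. So $\bar y$ is $i$-good.

Now regard $\viol_i$ as a function of $\delta$. Consider a clause that contains coordinate $t$. If that literal is true at $\bar y$, the clause's product has non-negative derivative in $\delta_t$. Otherwise, another literal of the clause is true, and its factor is at most $4\tau$. The derivative is then at least $-4\tau$. Therefore
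\begin{equation}\label{eq:restore}
\partial\viol_i/\partial\delta_t\ge1-8\tau-4C\tau\ge\tfrac12\qquad\text{whenever }a>0 .
\end{equation}
If $a\ge1/8$, the whole derivative with respect to $\delta_t$ is at most $-\Lambda^6/16+C\Lambda^3<-\tau$. This forces $\delta_t=0$. Thus
\begin{equation}\label{eq:exact}
a\ge\tfrac18\quad\Longrightarrow\quad y\text{ is an $i$-good word and }\viol_i(y)=0 .
\end{equation}

\medskip\noindent\textbf{Step 2: the outputs of a bank.}
Suppose that $a>\frac12+\tau$. Then $p=q=1$, and \eqref{eq:F} and~\eqref{eq:exact} give $F\ge\Lambda(1-2\tau)-C>\tau$. So every register has either $a=1$ or $a\le\frac12+\tau$.

By the gate rule, $o_r=1$ if $a_r=1$, and $o_r=0$ otherwise. Next, $s_r=1$ for the first $r$ with $a_r=1$, and all other $s_r$ are $0$. If such an $r$ exists, then $b=1$ and $u'=y_r$, which is $i$-good by~\eqref{eq:exact}. Otherwise $b=0$ and $u'=0$.

In particular, $b_i$ is Boolean. By induction on $i$, Steps 1 and 2 apply to every tower. So all outputs of banks are Boolean, and the gate rule shows that $\mathcal N$ is evaluated correctly.

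\medskip\noindent\textbf{Step 3: stuck banks.}
Call a bank of tower $i$ \emph{stuck} if its input $u$ is $i$-good but $b=0$. We show that a stuck bank solves \textsc{Min-Max}. Each of its registers has $a\le\frac12+\tau$ and $o=s=0$. Fix one of them.

First, $y\ne u$. Otherwise $e=1$ and $\viol_i(y)=0$. Then $F\ge\Lambda-C>\tau$, which forces $a=1$.

Second, $a>0$ and $\bar y\ne u$. Suppose instead that $a=0$, or that $a>0$ and $\bar y=u$. Consider the derivative with respect to $y_t$ in the direction away from $u_t$. The summand $-\dist(y,u)$ contributes $-1$. The summand containing $e$ contributes at most $0$. So does the summand containing $\viol_i$, by~\eqref{eq:restore} or because $a=0$. The output gates contribute $0$, since $s=0$. Hence $y_t=u_t$ for all $t$, which contradicts $y\neq u$.

It follows that $\dist(y,u)\ge1-4\tau$, so $e=0$. Also $|F|\le\tau$, because $0<a<1$. If $a<\frac14-\tau$, then $p=q=0$ and $F\le C-\Lambda<-\tau$, which is impossible. So $a\in[\frac14-\tau,\frac12+\tau]$. By \eqref{eq:F} and~\eqref{eq:exact}, every register of the bank satisfies
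\begin{equation}\label{eq:stuck}
\bigl|4\,\partial_{\xi_r}f(\xi,z)+\Lambda(p_r+q_r-1)\bigr|\le\tau,\qquad\xi_r\in[-4\tau,1+4\tau].
\end{equation}

If $\xi_r>4\tau$, then $p_r=1$, and so $\partial_{\xi_r}f\le\tau$. If $\xi_r<1-4\tau$, then $q_r=0$, and so $\partial_{\xi_r}f\ge-\tau$. Obtain $\hat\xi\in[0,1]^R$ from $\xi$ by rounding every coordinate within $4\tau$ of $0$ or $1$ to that value. Then $\hat\xi_r$ follows $-\partial_{\xi_r}f(\xi,z)$ within $\tau$. Since $z$ occurs only in $f$, each $z_r$ follows $\partial_{z_r}f(\xi,z)$ within $\tau$.

Replacing $\xi$ by $\hat\xi$ changes each partial derivative of $f$ by at most $4\tau(R+1)$. As $\tau+4C\tau\le1/C\le\rho$, the pair $(\hat\xi,z)$ solves \textsc{Min-Max}.

\medskip\noindent\textbf{Step 4: no stuck bank.}
Suppose that no bank is stuck. We show that the cut $X$ read by $\mathcal N$ is locally optimal. Let $B$ be the number with binary digits $b_1\cdots b_L$. If $i$ is the largest index with $b_i=1$, then $u^{(i)}$ is $i$-good, so $\val(X)\ge B$. This inequality also holds when $B=0$.

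If $X$ is not locally optimal, then $\mathcal N$ outputs the valid word of a cut $X'$ with $\val(X')>B$. Let $i'$ be the first position at which these two numbers differ. Then $b_{i'}=0$, and the word of $X'$ is $i'$-good. This word is the input of the lowest bank of tower $i'$. By Step~2, a bank of this tower that has an $i'$-good input and is not stuck has $b=1$ and an $i'$-good output. Going up the tower, we get $b_{i'}=1$, a contradiction. This proves~(i).

\medskip\noindent\textbf{Pure solutions.}
For (ii), use the same construction with $R=1$, $f=\xi_1$ and $\rho=1$. In a stuck bank, \eqref{eq:stuck} reads $|4+\Lambda(p_1+q_1-1)|\le\tau$. This is impossible for $p_1,q_1\in\{0,1\}$. So a pure solution has no stuck bank, and Step~4 applies.
\qed\end{proof}

\begin{proof}[Lemma~\ref{lem:switch}]
Discard the variables that do not occur in $\Phi$, and set $\zeta=\eta/1000$. The unmarked variables become the variables $y_v$. A marked variable with summand $\omega\,p\,(a-\theta)$ becomes a switch with weight $\omega$ and function $a-\theta$. Since $W(p)\ge\omega$, the condition on this switch implies the \textsc{Scaled-KKT} condition on $p$. The switch also contributes exactly the right amount, $\omega p$, to $G_a$.

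Start with $\mu_v=\kappa_v=0$. Write each remaining monomial as $c\,t_1t_2t_3t_4$, where $c\ne0$ and each $t_i$ is a variable or the constant $1$. Repetitions are allowed. For $\sigma\in\{-1,1\}^4$, let
\[
g_\sigma(s)=\frac{s^2}4+\operatorname{sgn}(c)\,\sigma_1\sigma_2\sigma_3\sigma_4\,\frac{s^4}{384}.
\]
We have $\sum_\sigma(\sigma\cdot t)^2=16\sum_it_i^2$ and $\sum_\sigma\sigma_1\sigma_2\sigma_3\sigma_4(\sigma\cdot t)^4=384\,t_1t_2t_3t_4$. Hence
\[
c\,t_1t_2t_3t_4=|c|\Bigl(\sum_\sigma g_\sigma(\sigma\cdot t)-4\sum_it_i^2\Bigr).
\]
Let $\alpha_{\sigma v}$ be the coefficient of $y_v$ in $\sigma\cdot t$, so that $\sum_v|\alpha_{\sigma v}|\le4$. Let $n_v\le4$ be the degree of $y_v$ in the monomial. The derivative of the monomial with respect to $y_v$ is
\begin{equation}\label{eq:monomial}
|c|\Bigl(\sum_\sigma\alpha_{\sigma v}\,g'_\sigma(\sigma\cdot t)-8n_vy_v\Bigr).
\end{equation}

Since $g''_\sigma(s)=\frac12\pm\frac{s^2}{32}$, the function $g'_\sigma$ is strictly increasing and $1$-Lipschitz on $[-4,4]$. Its absolute value there is at most $3$. Put $\theta_i=-4+i\zeta$ for $0\le i\le8/\zeta$. For each $\sigma$ and each $i\ge1$, create a switch $x_{\sigma,i}$ with function $\sigma\cdot t-\theta_i$ and weight $|c|\,(g'_\sigma(\theta_i)-g'_\sigma(\theta_{i-1}))$. Add $8n_v|c|$ to $\kappa_v$, and add $|c|\sum_\sigma\alpha_{\sigma v}g'_\sigma(-4)$ to $\mu_v$.

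In a solution, $x_{\sigma,i}=1$ if $\theta_i<\sigma\cdot t-\zeta$, and $x_{\sigma,i}=0$ if $\theta_i>\sigma\cdot t+\zeta$. By telescoping,
\[
\Bigl|g'_\sigma(-4)+\sum_{i\ge1}\bigl(g'_\sigma(\theta_i)-g'_\sigma(\theta_{i-1})\bigr)x_{\sigma,i}-g'_\sigma(\sigma\cdot t)\Bigr|\le2\zeta .
\]
So the contribution of this monomial to $G_v$ differs from~\eqref{eq:monomial} by at most $16\cdot4\cdot2\zeta|c|=128\zeta|c|$. Its contribution to $|\mu_v|+\kappa_v+\sum_j\omega_j|\alpha_{jv}|$ is at most $(192+32+384)|c|=608|c|$. A monomial that does not contain $y_v$ contributes nothing to either quantity.

We may therefore take $U_v=608\,W(v)$, and every solution has $|G_v-\partial_v\Phi|\le128\zeta W(v)$. Thus $y_v$ follows $\partial_v\Phi$ within $736\zeta W(v)\le\eta W(v)$. The system has polynomial size. Purity is preserved because the marked variables are switches.
\qed\end{proof}

\begin{proof}[Lemma~\ref{lem:ladder}]
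We use three kinds of contests: bonuses, springs and links.

\medskip\noindent\textbf{Bonuses.}
Consider the contest with $t_\ell=i$, the other two entries equal to $i-1$, and prize $iV$. It pays player $i$ exactly $V$ if she chooses $\ell$, and nothing otherwise. What it pays any other player does not depend on that player's own choice. Only differences between a player's own payoffs matter. We can therefore add an arbitrary rational \emph{bonus}, positive or negative, to any action of any player.

In particular, we can \emph{forbid} an action, by making it worse than another action by more than $\gamma$ in every profile. We do this after all other prizes have been fixed. Forbidden actions are not used in a $\gamma$-well-supported profile, and we ignore them from now on.

\medskip\noindent\textbf{Nodes.}
Give variable $v$ the scale $U_v$, and give switch $j$ the scale $\omega_j$. List the variables and switches by non-increasing scale, with variables first in case of a tie. If $\alpha_{jv}\ne0$, then $U_v\ge\omega_j$, so $v$ precedes $j$.

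Start with a node $0$. Going through the list, append a \emph{group} of consecutively numbered nodes for each item.
\begin{itemize}
\item Variable $v$ has a \emph{base} node $g_v$, followed by a \emph{home} node $h_v=g_v+1$.
\item Switch $j$ has a base node $g_j$, followed by a \emph{copy} node $\langle j,v\rangle$ for each $v$ with $\alpha_{jv}\ne0$.
\end{itemize}
Let the nodes be $0,\dots,M$. Let $\sigma_a$ be the scale of the group of node $a$, so that $\sigma_1\ge\dots\ge\sigma_M$. Set
\[
\lambda=\zeta/4,\qquad K=5M+96/\zeta,\qquad N=2MK/\lambda,\qquad\gamma=\lambda\sigma_M/2 .
\]
The numbers $K$ and $N$ are polynomially bounded integers.

\medskip\noindent\textbf{Players.}
Each node $a\ge1$ has a \emph{block} of players called \emph{carriers}, for whom activity~3 is forbidden. The block of a home node has $N$ carriers. Every other block is \emph{wide} and has $2(M+1)N$ carriers. Let $n_0$ be the total number of carriers. Each switch $j$ has one \emph{switch player}, for whom activity~2 is forbidden.

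The ladder begins with $n_0^2$ filler players, who will win every spring and link whatever they choose. Blocks $1,\dots,M$ follow in order. The player of switch $j$ is inserted directly after the last block of her group; let $i_j$ be her index. Let $t(a)$ be the index of the last player of block $a$, and let $t(0)=n_0^2$.

For a mixed profile, let $x_j$ be the probability that switch player $j$ chooses activity~3. Let $\Delta_a$ be $1/N$ times the expected number of carriers in block $a$ who choose activity~1, minus $M+1$ if the block is wide. Define
\[
Z_0=0,\qquad Z_a=\Delta_1+\dots+\Delta_a,\qquad y_v=\Delta_{h_v}=Z_{h_v}-Z_{g_v}\in[0,1].
\]
A block is \emph{full} if all its carriers choose activity~1 with probability one. It is \emph{empty} if they all choose activity~2 with probability one. A wide block is full or empty exactly when $|\Delta_a|=M+1$.

The \emph{advantage} of a carrier is her expected payoff from activity~1 minus that from activity~2. The advantage of a switch player is her expected payoff from activity~3 minus that from activity~1.

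\medskip\noindent\textbf{Springs.}
Each node $a\ge1$ has a partner $\pi(a)<a$ and a stiffness $K_a\le K\sigma_a$:
\[
(\pi(a),K_a)=\begin{cases}
(0,\,K\sigma_a)&\text{if $a$ is a base node},\\
(h_v,\,K\sigma_a)&\text{if }a=\langle j,v\rangle,\\
(g_v,\,\kappa_v)&\text{if }a=h_v .
\end{cases}
\]
Add the contest $(t(a),t(\pi(a)),t(a))$. A carrier in blocks $\pi(a)+1,\dots,a$ wins it exactly when she chooses activity~1. All other players up to $t(a)$ always win it, and later players never do. So it affects only the advantages of those carriers.

Let $d$ be the number of winners when activity~1 is chosen by exactly half of every wide block and by nobody in a home block. Give the contest the prize $K_ad^2/N$.

Take an affected carrier who chooses activity~1 with probability $\chi$. When she does choose it, write the random number of winners as $d+Y$. Then
\[
\bE Y=N(Z_a-Z_{\pi(a)})+1-\chi,\qquad|Y|\le n_0,\qquad d+Y\ge n_0^2 .
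\]
The contest therefore adds to her advantage the amount
\[
\frac{K_a}N\,\bE\frac{d^2}{d+Y}=\frac{K_a}N\Bigl(d-\bE Y+\bE\frac{Y^2}{d+Y}\Bigr).
\]
Both $1-\chi$ and the last expectation lie in $[0,1]$. We cancel the constant $K_ad/N$ with a bonus. What remains is $-K_a(Z_a-Z_{\pi(a)})$, up to an error of at most $K_a/N$.

\medskip\noindent\textbf{Links.}
For a copy node $a$ of switch $j$, let
\[
\rho_a=\omega_j\sum_{v:\,\langle j,v\rangle\ge a}\alpha_{jv}.
\]
For every carrier $i$ in block $a$, add a contest with prize $|\rho_a|\,i(i+1)$. Its triple is $(i,i-1,i_j)$ if $\rho_a<0$, and $(i-1,i,i_j)$ otherwise.

Players $1,\dots,i-1$ always win this contest. Carrier $i$ wins it with activity~1 in the first case, and with activity~2 in the second. Switch player $j$ wins it with activity~3. Nobody else wins it, because all players strictly between $i$ and $i_j$ are carriers. For each of these two players, the share on winning drops by exactly $|\rho_a|$ if the other also wins.

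Up to constants, the contest therefore adds $\rho_ax_j$ to the carrier's advantage. It adds $\rho_a\chi$ to the switch player's advantage, where $\chi$ is the carrier's probability of activity~1. We cancel the carriers' constants with bonuses. Summing over all links of switch $j$ gives $N\sum_a\rho_a\Delta_a$ plus a constant. We choose her bonus so that her advantage is exactly
\begin{equation}\label{eq:switchadv}
N\omega_j\Bigl(\sum_v\alpha_{jv}\bigl(Z_{\langle j,v\rangle}-Z_{g_j}\bigr)-\theta_j\Bigr).
\end{equation}
Here and below, sums involving $\langle j,v\rangle$ range over pairs with $\alpha_{jv}\neq0$.

Finally, every carrier in block $h_v$ receives a further bonus $\mu_v$ for activity~1. This completes the game, which has polynomial size.

\medskip\noindent\textbf{Equilibrium conditions.}
Fix a $\gamma$-well-supported profile. With $x$ held fixed, define
\begin{align*}
\Psi(Z)={}&\sum_j\omega_jx_j\sum_v\alpha_{jv}\bigl(Z_{\langle j,v\rangle}-Z_{g_j}\bigr)+\sum_v\mu_v\bigl(Z_{h_v}-Z_{g_v}\bigr)\\
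&-\frac12\sum_{a=1}^MK_a\bigl(Z_a-Z_{\pi(a)}\bigr)^2 .
\end{align*}
Let $F_a=\partial\Psi/\partial Z_a$ and $T_a=F_a+\dots+F_M$, with $T_{M+1}=0$. Thus $T_a$ is the derivative of $\Psi$ with respect to $\Delta_a$.

Only springs of nodes $a'\ge a$ affect block $a$. By the calculations above, the advantage of a carrier in block $a$ differs from $T_a$ by at most $MK\sigma_a/N=\lambda\sigma_a/2$. As $\gamma\le\lambda\sigma_a/2$, we get
\begin{equation}\label{eq:block}
T_a>\lambda\sigma_a\ \Rightarrow\ \text{block $a$ is full},\qquad T_a<-\lambda\sigma_a\ \Rightarrow\ \text{block $a$ is empty}.
\end{equation}

\medskip\noindent\textbf{Step 1: no wide block is full or empty.}
Suppose otherwise. Then the $M+1$ numbers $Z_0,\dots,Z_M$ span an interval of length at least $M+1$. In sorted order, two consecutive ones differ by more than $1$. Let $S$ be the set of nodes on the side of this gap that does not contain node $0$. We assume that $S$ is the upper side; in the other case, reverse all signs below. Let $a_0=\min S$. We estimate
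\[
\sum_{a\in S}F_a=\sum_{a\in S,\ a-1\notin S}T_a\ -\sum_{a\notin S,\ a-1\in S}T_a
\]
in two ways, where $a$ ranges over $[M]$.

A block in the first sum on the right has $\Delta_a>1$, so it is not empty. A block in the second sum has $\Delta_a<-1$, so it is not full. All these blocks have $a\ge a_0$. By~\eqref{eq:block}, the total is at least $-M\lambda\sigma_{a_0}$.

On the other hand, the left side is the derivative of $\Psi$ when all $Z_a$ with $a\in S$ are raised together. The nodes $g_v$ and $h_v$ lie on the same side of the gap, since $y_v\in[0,1]$. So the terms with $\mu_v$ contribute $0$, and $a_0$ is not a home node. Every spring contributes at most $0$. The spring of $a_0$ contributes at most $-K\sigma_{a_0}$, because $\pi(a_0)\notin S$. A switch $j$ contributes only if its group meets $S$, and then it contributes at most $4\omega_j\le4\sigma_{a_0}$. The total is thus at most $(4M-K)\sigma_{a_0}<-M\lambda\sigma_{a_0}$, a contradiction.

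By~\eqref{eq:block}, it follows that $|T_a|\le\lambda\sigma_a$ for every wide block $a$.

\medskip\noindent\textbf{Step 2: the variables.}
Let $a$ be a node in the group of switch $j$. Block $a$ is wide, and so is block $a+1$ if it exists. Hence $|F_a|=|T_a-T_{a+1}|\le2\lambda\omega_j$. Explicitly,
\begin{align*}
F_{\langle j,v\rangle}&=\omega_j\bigl(\alpha_{jv}x_j-K(Z_{\langle j,v\rangle}-Z_{h_v})\bigr),\\
F_{g_j}&=-\omega_j\Bigl(x_j\sum_v\alpha_{jv}+KZ_{g_j}\Bigr).
\end{align*}
Therefore
\begin{equation}\label{eq:close}
|Z_{\langle j,v\rangle}-Z_{h_v}|\le5/K,\qquad|Z_{g_j}|\le5/K .
\end{equation}

Let $R_v=\sum_jK\omega_j(Z_{\langle j,v\rangle}-Z_{h_v})$. The weights $\omega_j$ in this sum add up to at most $U_v$. So the bound on $F_{\langle j,v\rangle}$ also gives
\begin{equation}\label{eq:pull}
\Bigl|R_v-\sum_j\omega_j\alpha_{jv}x_j\Bigr|\le2\lambda U_v .
\end{equation}
Now $F_{h_v}=\mu_v-\kappa_vy_v+R_v$. Also $|T_{h_v+1}|\le\lambda U_v$, because block $h_v+1$ is wide if it exists. Hence $|T_{h_v}-G_v|\le3\lambda U_v$. By~\eqref{eq:block}, $y_v$ follows $G_v$ within $4\lambda U_v=\zeta U_v$.

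\medskip\noindent\textbf{Step 3: the switches.}
We have
\[
R_v-KU_vZ_{g_v}=F_{g_v}+F_{h_v}=T_{g_v}-T_{h_v+1},
\]
and the right side has absolute value at most $2\lambda U_v$. By~\eqref{eq:pull}, $|R_v|\le(1+2\lambda)U_v$. Thus $|Z_{g_v}|\le(1+4\lambda)/K\le2/K$. Together with~\eqref{eq:close}, this gives
\[
\bigl|Z_{\langle j,v\rangle}-Z_{g_j}-y_v\bigr|\le12/K .
\]
So the bracket in~\eqref{eq:switchadv} differs from $E_j$ by at most $48/K\le\zeta/2$. Since $N\omega_j\zeta/2\ge\gamma$, the probability $x_j$ follows $E_j$ within $\zeta$.

Hence $(x,y)$ solves the switch system. A PNE is $\gamma$-well-supported and has all $x_j\in\{0,1\}$, so it gives a pure solution.
\qed\end{proof}

\begin{proof}[Lemma~\ref{lem:linear}]
We may assume $\gamma\le1$. Let $B$ be an integer upper bound on the total prize of the ladder game, and let $A=n+B+3$.

\medskip\noindent\textbf{Construction.}
For each $s\in[n]$, add the contest $(s,s,s)$ with prize $A^{2s+1}$. Turn every triple $(t_1,t_2,t_3)$ into a linear criterion, with weights $1/(n+1-t_\ell)$ for $\ell\le3$ and weight $0$ for any further activity. Output $n+1-i$ in an activity $\ell\le3$ meets this criterion exactly when $i\le t_\ell$.

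In the budget version, set $\beta_{i,\ell}=1/(n+1-i)$. In the cost version, set $c_{i,\ell}=A^{2i}$. By the convention of Section~\ref{sec:model}, all outputs are integers between $0$ and $n+1$.

\medskip\noindent\textbf{Outputs.}
Fix a player $i$, an activity $\ell\le3$, and arbitrary actions of the others. Suppose that she raises her output from $n-s$ to $n+1-s$, where $0\le s\le n$.
\begin{itemize}
\item If $s\ge i$, this step is within her budget. It gains at least $A^{2i+1}/n$ in prizes and costs at most $A^{2i}$. So her utility rises by more than $1$.
\item If $s<i$, this step is infeasible in the budget version. In the cost version, it gains at most $A^{2i-1}+B$ and costs $A^{2i}$. So her utility falls by more than $1$.
\end{itemize}
An activity $\ell>3$ is never better than producing nothing. Hence, in every $\gamma$-well-supported profile, player $i$ always produces exactly $n+1-i$ in one of the first three activities.

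On such profiles, the added contests pay each player a constant, and the costs are constant too. The other contests pay what they pay in the ladder game. So a $\gamma$-well-supported profile gives a $\gamma$-well-supported profile of the ladder game, and a PNE gives a PNE.

\medskip\noindent\textbf{Approximate equilibria.}
It remains to apply the standard conversion to well-supported profiles~\cite{DGP}. Let $B'\ge1$ bound the absolute values of all utilities, and set $\epsilon=\gamma^2/(16nB')$.

In an $\epsilon$-MNE, each player puts probability at most $2\epsilon/\gamma$ on actions that are more than $\gamma/2$ worse than a best response. For all players simultaneously, move this probability to a best response against the original profile. The expected payoff of any action changes by at most $2B'n\cdot2\epsilon/\gamma=\gamma/4$. The new profile is therefore $\gamma$-well-supported.

The conversion takes polynomial time. Indeed, the number of winners of a contest is a sum of independent indicators, so its distribution can be computed by dynamic programming.
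\qed\end{proof}

\end{document}
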